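\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{note}{Note}[section]

\begin{document}

\title{A Short Proof of Byzantine-resilient Convergence\\
for Oblivious Robots on a Line under Bounded Atomic Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $n$ oblivious robots on a line, at most $f$ of them Byzantine, that
see all positions with their multiplicities and act in atomic cycles.
\emph{Convergence} asks the correct robots to approach a common point. Bouzid,
Potop-Butucaru and Tixeuil showed that heading for the midpoint of the trimmed
range achieves this for $n>2f$ under the fully synchronous scheduler, and for
$n>3f$ under a $k$-bounded semi-synchronous scheduler.

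We give a short, self-contained proof of their theorem. It rests on one
inequality: for $n>3f$, two destinations computed $j$ steps apart differ by at
most $1-2^{-j}$ times the diameter of the correct robots at the earlier step.
The fully synchronous case needs only the trivial instance $j=0$. We also
reprove, with one construction, their matching lower bounds for \emph{cautious}
algorithms (with $k\ge 2$ in the semi-synchronous case).
\end{abstract}

\section{Introduction}

Robots that have no memory, no messages and no common coordinate system can
coordinate only by watching one another. In the ATOM model of Suzuki and
Yamashita~\cite{SY}, a scheduler repeatedly activates some of the robots, and
each of these looks, computes and moves in one indivisible cycle.

Two basic tasks in this model are gathering, in which the robots must meet, and
convergence, in which they need only approach a common point. Bouzid,
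Potop-Butucaru and Tixeuil~\cite{BPT} studied convergence on a line when up to
$f$ of the $n$ robots are Byzantine. In their algorithm a robot ignores the $f$
outermost positions on each side and heads for the middle of what remains. Their
main theorem states that this converges for $n>2f$ under full synchrony and for
$n>3f$ under a $k$-bounded scheduler. The purpose of this paper is to prove that
theorem more simply, for the same algorithm and under the same hypotheses.

\paragraph{Related works}

The proof in~\cite{BPT} uses six preparatory lemmas, one shrinking lemma for
each scheduler, and a general convergence criterion that is stated there without
proof. In the semi-synchronous case it selects an end of the range of correct
robots that is far from $f+1$ of them. It then shows that each activation at
most halves this gap, and concludes that the selected end retreats. The same
authors use this method, with a further case distinction, for a modified
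algorithm in the non-atomic CORDA model~\cite{BPTcorda}; see
also the journal version~\cite{BPTjournal}. They treat unbounded schedulers
in~\cite{BPTprice}. Auger \emph{et al.}~\cite{Auger} certified versions of the
lower bounds in Coq, and Frei, Sudo and Wada~\cite{FSW} give a recent account of
Byzantine gathering and convergence. Analyses of trimmed averaging on
graphs~\cite{TV,LZKS,DI} likewise follow sets of agents defined by thresholds
until one end of the range moves.

A shorter argument is classical when all processes update at once. Trimming for
approximate agreement is due to Dolev \emph{et al.}~\cite{DLPSW}, and the
trimmed midpoint is the rule of Welch and Lynch~\cite{WL}. Any two trimmed
ranges overlap, so their midpoints are at most half a diameter apart.
Charron-Bost, F\"ugger and Nowak~\cite{CFN} exploit the same overlap in dynamic
networks. This argument does not apply to robots as it stands, because trimmed
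ranges observed several steps apart can be disjoint.

\paragraph{Our contributions}

All statements concern the ATOM model on a line, with exact multiplicity
detection.
\begin{enumerate}
\item For $n>3f$ we extend the overlap argument to different times
(Lemma~\ref{lem:drift}). Two trimmed ranges can separate only as far as the
destination has drifted in between, and this in turn limits the drift. That
$f+1$ correct robots hold the destination back is an observation of~\cite{BPT}.
The step that we have not seen elsewhere is to measure from an earlier
\emph{destination} instead of from an end of the range.
\item We deduce both convergence statements \cite[Theorems 5.8 and 5.10]{BPT} by
one argument (Theorem~\ref{thm:main}). No end of the range is selected, no
intermediate order statistic of the correct robots is estimated, and no earlier
result is used.
\item The shorter argument is sharp. For $n=3f+1\ge4$, the contraction factor
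$1-2^{1-T}$ that it gives for a round of $T\ge2$ steps is attained
(Note~\ref{note:tight}).
\end{enumerate}
For completeness we include the lower bounds for cautious algorithms. There the
idea is that of~\cite{BPT}, and we only merge two proofs into one.

\paragraph{Outline}

Section~\ref{sec:model} fixes the model. Section~\ref{sec:lower} contains the
lower bounds and Section~\ref{sec:algo} the convergence proof; each can be read
without the other. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:model}

\subsection{System model}

We use the model of~\cite{BPT}. There are $n$ anonymous robots at arbitrary
initial positions on the real line. At most $f$ of them are \emph{Byzantine},
and the others are \emph{correct}. Step $t=0,1,2,\dots$ leads from time $t$ to
time $t+1$. In each step the scheduler activates a nonempty set of robots, and
the others stay in place.

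An active Byzantine robot moves anywhere. An active correct robot observes the
multiset of all $n$ positions at time $t$, in its own coordinate system. It
computes a destination $D$ deterministically from this snapshot alone, and moves
from its position $x$ to a point $x'$ between $x$ and $D$. The scheduler may
stop it short of $D$, but only after it has travelled at least a fixed distance
$\delta>0$. (If this distance depends on the robot, let $\delta$ be the smallest
one.) Hence
\begin{equation}
\label{eq:move}
\min\{D,\,x+\delta\}\;\le\;x'\;\le\;\max\{D,\,x-\delta\}.
\end{equation}

Every robot is activated infinitely often. The scheduler is \emph{fully
synchronous} if every robot is active in every step. It is \emph{$k$-bounded} if
no robot is activated more than $k$ times between two consecutive activations of
another. A \emph{round} is a block of consecutive steps in which every correct
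robot is active at least once.

\subsection{The Byzantine Convergence Problem}

Fix a global coordinate for the analysis. Let $R(t)$ be the \emph{range} of the
correct robots at time $t$, that is, the smallest closed interval containing
them. Its length $d(t)$ is their \emph{diameter}.

\begin{definition}[Byzantine Convergence]
An algorithm \emph{converges} under a class of schedulers if $d(t)\to0$ in every
execution under a scheduler of that class.
\end{definition}

\begin{definition}[Cautious Algorithm]
An algorithm is \emph{cautious} if every destination computed by a correct robot
in step $t$ lies in $R(t)$.\footnote{The definition in~\cite{BPT} also forbids
the correct robots to stay still forever while $d(t)>0$. Every convergent
algorithm has this property.}
\end{definition}

\section{Lower bounds for Byzantine resilient convergence}
\label{sec:lower}

\begin{lem}
\label{lem:lower}
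No cautious algorithm converges under the fully synchronous scheduler if
$2\le n\le2f$, or under $2$-bounded schedulers if $2\le n\le3f$.
\end{lem}

\begin{proof}
A correct robot that sees at most $f$ robots away from its own position does not
move. Indeed, it gets the same snapshot in an initial configuration where
exactly those robots are Byzantine, and there $R(0)$ is a single point.

Split the robots into groups $G_0,G_1,B$ of size at most $f$ each, with $G_0$
and $G_1$ nonempty, and with $B$ empty if $n\le2f$. Let $B$ be the Byzantine
robots. Place $G_0$ and $B$ at $0$, and $G_1$ at $1$. If $B$ is empty, activate
all robots in every step. Otherwise activate the groups in the periodic order
$G_0,B,G_1,B$, and let $B$ always move to the group that is activated next. Both
schedules are $2$-bounded. An active correct robot sees only the opposite group
away from its position, so $d(t)=1$ forever.
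\end{proof}

\section{Deterministic Approximate Convergence}
\label{sec:algo}

From now on $n>2f$. Let $P_1(t)\le\dots\le P_n(t)$ be the positions of all
robots at time $t$, and put
\[
\ell(t)=P_{f+1}(t),\qquad r(t)=P_{n-f}(t),\qquad
D(t)=\frac{\ell(t)+r(t)}{2}.
\]
Then $\ell(t)\le D(t)\le r(t)$. The point $D(t)$ does not depend on the origin,
unit or orientation used to compute it. It is therefore the destination of every
correct robot that runs Algorithm~\ref{alg} in step $t$.

\begin{algorithm}[h]
\caption{Trimmed midpoint~\cite{BPT}}
\label{alg}
Discard the $f$ smallest and the $f$ largest observed positions.\\
Move towards the midpoint of the interval spanned by the remaining ones.
\end{algorithm}

\subsection{Properties of Algorithm~\ref{alg}}

\begin{lem}
\label{lem:cautious}
For $n>2f$ we have $[\ell(t),r(t)]\subseteq R(t)$. Hence Algorithm~\ref{alg} is
cautious and $R(t+1)\subseteq R(t)$.
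\end{lem}

\begin{proof}
One of the $f+1$ leftmost robots is correct, and so is one of the $f+1$
rightmost.
\end{proof}

The next lemma compares each end of a later trimmed range with the
\emph{opposite} end of an earlier one. It holds under any scheduler.

\begin{lem}
\label{lem:drift}
If $n>3f$, then $|D(t+j)-D(t)|\le(1-2^{-j})\,d(t)$ for all $t,j\ge0$.
\end{lem}

\begin{proof}
Fix $t$ and write $e_j=(1-2^{-j})\,d(t)$, so that $0=e_0\le e_1\le\cdots$. The
claim is trivial for $j=0$. Assume it for $0,\dots,j$.

At time $t$ at least $n-f$ robots lie in $(-\infty,r(t)]$, and at least
$n-2f\ge f+1$ of them are correct. In steps $t,\dots,t+j$ every destination is
at most $D(t)+e_j\le r(t)+e_j$, so none of these correct robots passes
$r(t)+e_j$. This gives the first of the inequalities
\begin{align*}
\ell(t+j+1)&\le r(t)+e_j,\\
r(t+j+1)&\le \ell(t)+d(t).
\end{align*}
The second holds because $r(t+j+1)$ and $\ell(t)$ both lie in $R(t)$, by
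Lemma~\ref{lem:cautious}. Averaging the two,
\[
D(t+j+1)\le D(t)+\frac{e_j+d(t)}{2}=D(t)+e_{j+1}.
\]
Reflecting the line gives $D(t+j+1)\ge D(t)-e_{j+1}$.
\end{proof}

\subsection{Convergence of Algorithm~\ref{alg} in the fully and semi-synchronous
ATOM models}

\begin{lem}
\label{lem:round}
Let steps $t,\dots,t+T-1$ form a round. If $n>3f$, or if $n>2f$ and $T=1$, then
\[
d(t+T)\le\max\bigl\{\,d(t)-\delta,\;(1-2^{1-T})\,d(t)\,\bigr\}.
\]
\end{lem}

\begin{proof}
Write $R(t)=[a,b]$ and $R(t+T)=[a',b']\subseteq[a,b]$. If $b'\le b-\delta$ or
$a'\ge a+\delta$, we are done. Otherwise take a correct robot that ends at $b'$,
and let $s$ be its last active step in the round. It starts that step at some
$x\le b$, so $b'>x-\delta$, and \eqref{eq:move} gives $b'\le D(s)$. In the same
way $a'\ge D(s')$ for some step $s'$ of the round. Thus
\[
d(t+T)\le D(s)-D(s'),\qquad |s-s'|\le T-1.
\]
If $T=1$, the difference $D(s)-D(s')$ is $0$. If $n>3f$, it is at most
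$(1-2^{1-T})\,d(t)$ by Lemma~\ref{lem:drift}, since $d$ is nonincreasing.
\end{proof}

\begin{thm}
\label{thm:main}
In the ATOM model on a line, Algorithm~\ref{alg} converges for $n>2f$ under the
fully synchronous scheduler, and for $n>3f$ under every $k$-bounded scheduler.
In both cases all correct robots tend to the same point.
\end{thm}

\begin{proof}
In the first case every step is a round, and we put $T=1$. In the second case at
most $k(n-1)$ steps lie between two consecutive activations of a robot, since
each such step activates one of the other $n-1$ robots. So, once every robot has
been active, any $T=k(n-1)+1$ consecutive steps form a round.

By Lemma~\ref{lem:cautious}, $d(t)$ is nonincreasing and has a limit $d^*\ge0$.
Letting $t\to\infty$ in Lemma~\ref{lem:round} gives
$d^*\le\max\{d^*-\delta,\,(1-2^{1-T})\,d^*\}$, which forces $d^*=0$. The nested
closed intervals $R(t)$ therefore shrink to a point.
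\end{proof}

This completes the proof. By Lemmas~\ref{lem:lower} and~\ref{lem:cautious}, both
thresholds are optimal among cautious algorithms, the second for every $k\ge2$.
The two notes below concern only the speed of convergence.

\begin{note}
\label{note:tight}
The factor $1-2^{1-T}$ is attained for $n=3f+1\ge4$ and every $T\ge2$. Place
$f+1$ correct and $f$ Byzantine robots at $0$, and $f$ correct robots at $d>0$.
Let all moves be completed. First activate the robots at $0$: the correct ones
stay, and the Byzantine ones go to $d$. Then activate one correct robot from $0$
for $T-1$ steps in a row. From $x$ it moves to $(x+d)/2$, so it ends at
$(1-2^{1-T})\,d$. In the last of these steps also activate the robots at $d$,
and let them all go to that same point. These $T$ steps form a round. They
produce the mirror image of the initial configuration, scaled by $1-2^{1-T}$, so
the construction can be repeated.
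\end{note}

\begin{note}
The proof of \cite[Lemma 5.9]{BPT} gives the factor $1-2^{-k(f+1)-2}$, which
does not depend on $n$. For $n>3f$ such a factor also follows from our argument.
In the proof of Lemma~\ref{lem:drift}, fix $f+1$ correct robots in
$(-\infty,r(t)]$. For $u>t$, let $j$ count only the steps strictly between $t$
and $u$ in which one of them is active. The same induction, now on $u$, shows
that they lie in $(-\infty,r(t)+e_j]$ at time $u$ and that
$D(u)\le D(t)+e_{j+1}$. The opposite bound is symmetric. Under a $k$-bounded
scheduler, take a round that starts after every robot has been active and ends
as early as possible. Some correct robot is idle until its last step, so
$j\le k(f+1)$ whenever $t$ and $u$ belong to this round. For such a round,
Lemma~\ref{lem:round} therefore holds with the factor $1-2^{-k(f+1)-1}$.
\end{note}

\section{Concluding remarks}
\label{sec:conclusion}

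Unless a round reduces the diameter by $\delta$, it leaves all correct robots
between two of its destinations. Under full synchrony these destinations
coincide, and $n>2f$ is needed only for the trimmed range to exist. Under a
bounded scheduler they are close because $f+1$ correct robots link the two
snapshots, and this is the only use of $n>3f$. We leave two questions:
\begin{enumerate}
\item Note~\ref{note:tight} concerns the length of a round. What is the exact
long-run rate of Algorithm~\ref{alg} as a function of $k$ and $f$?
\item Does comparing destinations give an equally short proof for the CORDA
algorithm of~\cite{BPTcorda}, where robots may act on outdated snapshots?
\end{enumerate}

\end{document}
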